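\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rm}{\mathbb{R}_{-\infty}}

\title{Informative simultaneous confidence intervals for graphical group sequential tests at the cost of one bisection per hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Informative simultaneous confidence bounds for graphical group sequential tests of $m$ hypotheses at level $\alpha$ are considered. Kluge and Brannath showed that these bounds are the common limit of an increasing and a decreasing iteration. Their theorem gives no rate and asserts informativeness only for the limit. We introduce a finite algorithm that encloses the bounds with a total error of at most $2^{-n}\alpha$ on the scale of the significance levels. It needs at most $m_0n+10m$ evaluations of marginal confidence bounds, where $m_0\le m$ is the number of hypotheses with an outgoing arrow. This holds for every graph, information weight and data set, provided that the nominal levels are non-decreasing in the overall level. For every $n$, the reported lower bounds are themselves informative. We also bound from below the effort of deterministic algorithms that work for all spending functions and see the data only through marginal bounds or p-values. For graphs without isolated or unreachable hypotheses, the coefficient $m_0$ is optimal up to a factor of two. It is exactly optimal if, in addition, every hypothesis has a path to one without outgoing arrows, as in the fixed-sequence and fallback tests.
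\end{abstract}

\section{Introduction}
Confirmatory clinical trials often test several hypotheses at several points in time. The graphical procedures of \citet{bretz} describe how the significance level moves between the hypotheses, and \citet{maurer} carried them over to group sequential designs (GSD). The compatible simultaneous confidence intervals (SCI) of \citet{sb} and \citet{guilbaud} say little about the size of an effect, because the bound of a rejected hypothesis typically stays at zero until all hypotheses are rejected. \citet{bks} therefore proposed \emph{informative} bounds, which grow strictly with the evidence. A rejected hypothesis keeps a part of its level for this purpose, and the size of that part is governed by an information weight $q\in(0,1)$.

\citet{kb} extended these bounds to group sequential trials. The bounds are defined implicitly and must be calculated numerically. The main theorem of that paper (Theorem~5) states that the two sequences of their \emph{primary algorithm} converge to the bounds from below and from above, and that the limit is informative. \citet{bk} give lower and upper iterations under more general assumptions on the weights. For continuously weighted Holm procedures they also show how to improve a lower or an upper estimate of a given bound by means of up to $m-1$ root searches.

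The theorem of \citet{kb} does not say how much work a given accuracy requires. Each iteration solves $2m$ non-linear equations, and each function value in these equations involves group sequential boundaries. We will see that, already for two hypotheses, no fixed number of iterations suffices for all $q$. Furthermore, the theorem makes no statement on the informativeness of the approximation that is actually reported.

The aim of this paper is to strengthen the theorem in both respects. We construct monotone lower and upper approximations whose $n$-th members differ by at most $2^{-n}\alpha$ on the scale of the significance levels. Together they cost at most $m(n+10)$ evaluations of marginal confidence bounds, which is essentially the cost of $m$ unrelated bisections. Every lower approximation is an informative SCI. The nominal levels have to be non-decreasing in the overall level, but they need be neither continuous nor strictly increasing. We then show that deterministic black-box algorithms cannot do substantially better. For a class of graphs that includes the fixed-sequence and fallback tests, the leading term of our evaluation count is exactly optimal.

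The main tool is the following observation. Suppose that one trial level is proposed for each hypothesis. Then one run of a graph update, applied to signed residuals, always identifies a hypothesis for which the position of the true level relative to the trial level is known. Hence $m$ bisections can be run side by side without wasting an evaluation.

Several ingredients come from other fields. Our balance equations have the form of the clearing equations of \citet{en}, for which \citet{besting} treat explicitly given piecewise linear payment functions. The comparison argument is the usual one for M-functions \citep{rheinboldt}. The removal of nodes with a negative residual follows the method of \citet{chandra} for linear complementarity problems. Piecewise linear approximation on a grid is a standard device in separable convex optimization \citep{hs}. For a single budget constraint, operation counts of the same order as our evaluation count are known from \citet{fj} and \citet{hochbaum}. We are not aware of such a count for an arbitrary directed graph, or of the sharp coefficient.

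Section~\ref{s:setup} fixes the notation and recalls the earlier theorem. Section~\ref{s:alg} contains the algorithm and the main result, and Section~\ref{s:opt} treats its optimality. Weights that do not come from a graph are considered in Section~\ref{s:gen}. Section~\ref{s:disc} discusses the results and their limits. The proofs are collected in the Appendix.

\section{Graphical tests and informative bounds for GSD}\label{s:setup}
\subsection{Set-up}
We consider the hypotheses $H_j:\theta_j\le0$, $j\in I=\{1,\dots,m\}$, at an overall level $\alpha\in(0,1)$. A graph consists of initial levels $\alpha_j\ge0$ with sum $\alpha$ and of transition weights $g_{ij}\ge0$ with $g_{ii}=0$ and $g_{i+}:=\sum_jg_{ij}\le1$. There is an arrow from $H_i$ to $H_j$ if $g_{ij}>0$. We call $H_i$ \emph{terminal} if $g_{i+}=0$. Let $I_0$ be the index set of the non-terminal hypotheses and $m_0=|I_0|$. We write $\Rm=\R\cup\{-\infty\}$. Inequalities between vectors or functions are meant component-wise and pointwise.

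Let $\hat\theta_{j,k}$ be the normally distributed estimate at stage $k\le K$, with standard error $\mathrm{SE}_{j,k}$. Let $\alpha^*_{j,k}(\gamma)$ be the nominal levels of a group sequential test of $H_j$ at level $\gamma$. The repeated confidence bounds \citep{jt} and their sequential version are
\[
b^r_{j,k}(\gamma)=\hat\theta_{j,k}+\mathrm{SE}_{j,k}\,\Phi^{-1}\big(\alpha^*_{j,k}(\gamma)\big),\qquad b^s_{j,k}(\gamma)=\max_{l\le k}b^r_{j,l}(\gamma).
\]
We fix $\lambda\in\{r,s\}$ and a stage $k$, and denote by $k_j^*\le k$ the last stage with data for $H_j$. The \emph{marginal bounds} are $b_j=b^\lambda_{j,k_j^*}$. Our standing assumption is:
\begin{itemize}
\item[(M)] Each $b_j:[0,\alpha]\to\Rm$ is non-decreasing, finite on $(0,\alpha]$, and $b_j(0)=-\infty$.
\end{itemize}
We call $b=(b_1,\dots,b_m)$ \emph{regular} if each $b_j$ is also continuous and strictly increasing. This is the setting of \citet{kb}. In it, $b_j$ is the inverse of the repeated or sequential p-value function $p_j(\mu_j)$ for the shifted hypotheses $H_j^{\mu_j}:\theta_j\le\mu_j$, with $p_j(-\infty)=0$. An \emph{evaluation} is the calculation of $b_j(\gamma)$ for one $j$ and one $\gamma$.

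Fix $q\in(0,1)$ and put
\[
Q_j(t)=1-g_{j+}\,(1-q^{t\vee0}),\qquad t\in\Rm .
\]
The \emph{dual graph} for $\mu\in\Rm^m$ is defined as follows \citep[Section~2.1 and Remark~2.6]{bks}. If $\mu_j\le0$, the node $H_j$ becomes $H_j^{\mu_j}$ and loses its outgoing arrows. If $\mu_j>0$, its outgoing weights are multiplied by $1-q^{\mu_j}$, and an arrow of weight $Q_j(\mu_j)$ leads to a new node $H_j^{\mu_j}$ with level zero. Removing all unshifted nodes by the update rule of \citet{bretz} leaves local levels $\alpha^\mu=(\alpha_1^\mu,\dots,\alpha_m^\mu)$ on the shifted nodes. The confidence set and its projection $L=(L_1,\dots,L_m)$ are
\begin{equation}\label{e:C}
C=\{\mu\in\R^m:\mu_j>b_j(\alpha_j^\mu)\text{ for all }j\},\qquad L_j=\inf\{\mu_j:\mu\in C\}.
\end{equation}
For regular $b$, these are $C_k^\lambda$ and $L_k^\lambda$ of \citet{kb}. We have $b_j\le b^s_{j,K}$ and $\mathbb P_\theta(\theta_j\le b^s_{j,K}(\gamma))\le\gamma$. By Bonferroni's inequality, $C$ therefore has coverage probability at least $1-\alpha$ under any stopping rule.

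We will use a linear description of the local levels. Let $P$ be the stochastic matrix with $P_{ij}=g_{ij}/g_{i+}$ for $i\in I_0$ and $P_{ii}=1$ for $i\notin I_0$.

\begin{lemma}\label{l:flow}
For $\mu\in\Rm^m$, the vector $a=\alpha^\mu$ is the unique solution of the balance equations
\begin{equation}\label{e:flow}
a_j+y_j=\alpha_j+\sum_{i\in I}y_iP_{ij},\qquad y_j=a_j\big(1/Q_j(\mu_j)-1\big),\qquad j\in I.
\end{equation}
It depends on $\mu$ only through $\mu\vee0$, and
\begin{itemize}
\item[\rm(W1)] the $\alpha_j^\mu$ are non-negative, continuous on $\Rm^m$ and sum to $\alpha$;
\item[\rm(W2)] $\alpha_j^\mu$ is non-decreasing in $\mu_i$ for each $i\ne j$.
\end{itemize}
\end{lemma}
Here $a_j$ is the level kept by $H_j$, and $y_j$ is the level it passes on. Properties (W1) and (W2) are due to \citet{bks}.

\subsection{Informativeness and the primary algorithm}
\begin{definition}\label{d:inf}
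Lower bounds $B=B(b)$ are \emph{informative} if for every $j$
\begin{itemize}
\item[(i)] $B_j>-\infty$ whenever $\alpha_j>0$, or $B_i>0$ for some $i$ with $g_{ij}>0$;
\item[(ii)] $B_j(b')>B_j(b)$ whenever $b'\ge b$, $b_j'>b_j$ on $(0,\alpha]$ and $B_j(b)>-\infty$.
\end{itemize}
\end{definition}
Part (i) is the gatekeeper condition in Definition~1 of \citet{kb}. Part (ii) implies their condition on increasing evidence, since (strictly) smaller p-value functions have (strictly) larger inverses.

For regular $b$, their Theorem~5 states that (a) the lower sequence of the primary algorithm increases to $L$, (b) the upper sequence decreases to $L$, both from valid starting vectors, and (c) $L$ is informative. The lower sequence starts, for instance, at $\xi_j^{(0)}=\min\{0,b_j(\alpha_j)\}$ and solves
\[
p_j(\xi_j^{(\ell+1)})\big/Q_j(\xi_j^{(\ell+1)})=\alpha_j^{\xi^{(\ell)}}\big/Q_j(\xi_j^{(\ell)}),\qquad j\in I.
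\]
This iteration has no uniform rate.

\begin{example}
Take the single-stage Holm test with $m=2$ and equal p-value functions $p$ with $p(0)=\alpha/4$. By symmetry, $\alpha_j^{\xi^{(\ell)}}=\alpha/2$ for all $\ell$, and $L_j=p^{-1}(\alpha/2)>0$ for all $q$. The sequence increases from zero, so a step of length $\Delta$ satisfies $q^\Delta\alpha/2\ge\alpha/4$. Hence $\xi_j^{(\ell)}\le\ell/\log_2(1/q)$. For every fixed $\ell$ this tends to the starting value as $q\to0$. Small values of $q$ are those for which the SCI is close to the original graphical test.
\end{example}

\section{Informative bounds by simultaneous bisection}\label{s:alg}
We first enclose $b$ between two functions that are determined by its values on a grid. We then calculate the confidence bounds for these two functions exactly, while looking at only a few grid points.

\subsection{Interpolated marginal bounds}
A \emph{profile} is a vector $c$ of non-decreasing functions $c_j:[0,\alpha]\to\Rm$. A \emph{fixed point} of $c$ is a $\mu\in\Rm^m$ with $\mu_j=c_j(\alpha_j^\mu)$ for all $j$.

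\begin{lemma}\label{l:comp}
Let $c$ and $c'$ be profiles, and assume {\rm(W1)} and {\rm(W2)}.
\begin{itemize}
\item[(i)] If $\mu_j\le c_j(\alpha_j^\mu)$ and $\rho_j\ge c_j(\alpha_j^\rho)$ for all $j$, then $\mu\le\rho$. In particular, $c$ has at most one fixed point, which we denote by $\Lambda(c)$.
\item[(ii)] If $c$ is continuous, then $\Lambda(c)$ exists.
\item[(iii)] Let $c\le c'$ have fixed points with local levels $a$ and $a'$. Then $\Lambda(c)\le\Lambda(c')$, and $c_j(a_j)\ge c_j'(a_j')$ implies $a_j\le a_j'$.
\item[(iv)] If $c\le b$ has a fixed point, then $C\subseteq\prod_j(\Lambda_j(c),\infty)$ and thus $\Lambda(c)\le L$. If $c\ge b$ is continuous, then $L\le\Lambda(c)$.
\end{itemize}
\end{lemma}
For regular $b$ we recover the identity $L=\Lambda(b)$ of \citet{bks}, so that $\sum_jp_j(L_j)=\alpha$. For $\mu\le L$, the sum $\sum_j(p_j(L_j)-p_j(\mu_j))$ is therefore the part of $\alpha$ that $\mu$ leaves unused. We measure accuracy on this scale.

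Fix $n\in\mathbb N_0$ and put
\[
N=2^{n+2}m,\qquad h=\alpha/N,\qquad\gamma_i=ih\quad(0\le i\le N),
\]
with $\gamma_i=0$ for $i<0$ and $\gamma_i=\alpha$ for $i>N$. The intervals $[\gamma_i,\gamma_{i+1}]$, $0\le i<N$, are called \emph{cells}. Let $\varphi_j(t)=1/Q_j(t)$ if $j\in I_0$ and $t>0$, and let $\varphi_j(t)=e^t$ otherwise. This function is continuous and strictly increasing on $\Rm$. We define $b^-$ and $b^+$ by
\[
b_j^-(\gamma_i)=b_j(\gamma_{i-1}),\qquad b_j^+(\gamma_i)=b_j(\gamma_{i+1}),\qquad1\le i\le N.
\]
Both are constant on the first cell. On the other cells, $c=b^\pm$ is interpolated by
\begin{equation}\label{e:int}
\varphi_j(c_j(\gamma))=(1-\omega)\,\varphi_j(c_j(\gamma_i))+\omega\,\varphi_j(c_j(\gamma_{i+1})),\qquad\omega=\frac{\gamma_{i+1}(\gamma-\gamma_i)}{h\gamma}.
\end{equation}
The weight $\omega$ increases from $0$ to $1$ on the cell. Hence $b^-$ and $b^+$ are continuous profiles, they are non-decreasing in $b$, and for $\gamma\in[\gamma_i,\gamma_{i+1}]$
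\begin{equation}\label{e:sand}
b_j(\gamma_{i-1})\le b_j^-(\gamma)\le b_j(\gamma_i)\le b_j(\gamma)\le b_j(\gamma_{i+1})\le b_j^+(\gamma)\le b_j(\gamma_{i+2}).
\end{equation}
The reason for the choice (\ref{e:int}) is that $\gamma\,\varphi_j(c_j(\gamma))$ is affine on every cell.

Let $a^\pm=\alpha^{\Lambda(b^\pm)}$ and $\psi(t)=-\log(1+e^{-t})$. Our lower and upper approximations are
\begin{equation}\label{e:out}
\mu_j^{(n)}=\max\big\{b_j^-(a_j^-),\ \psi(b_j(a_j^-))\big\},\qquad\rho_j^{(n)}=b_j^+(a_j^+),\qquad j\in I.
\end{equation}
The second term in the maximum is always negative. It keeps the bound finite for a hypothesis that receives a very small positive level.

\subsection{The direction step}
It remains to calculate $a=a^\pm$ for $c=b^\pm$. Put
\[
f_j(\gamma)=\gamma\big(1/Q_j(c_j(\gamma))-1\big).
\]
This function is non-decreasing, and it vanishes if $H_j$ is terminal. For $j\in I_0$ it equals $\max\{0,\gamma\varphi_j(c_j(\gamma))-\gamma\}$, so it is piecewise affine with at most one kink inside each cell. By Lemma~\ref{l:flow}, $a$ satisfies
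\begin{equation}\label{e:sys}
a_j+y_j=w_j+\sum_{i\in J}y_iP_{ij},\qquad y_j=f_j(a_j),\qquad j\in J,
\end{equation}
with $J=I$ and $w_j=\alpha_j$. Our algorithm will shrink $J$ and change $w$ and $P$. We therefore allow any $w\in\R^J$ and any \emph{substochastic} $P$, that is, any non-negative matrix with row sums at most one.

For trial levels $t_j\in[0,\alpha]$, $j\in J$, the residuals are
\begin{equation}\label{e:res}
e_j=w_j+\sum_{i\in J}f_i(t_i)P_{ij}-t_j-f_j(t_j).
\end{equation}
The sign of $e_j$ need not be that of $a_j-t_j$, because the other trial levels are wrong as well. Algorithm~\ref{a:dir} corrects for this. It passes all residuals whose sign is opposite to that of the total along the graph.

\begin{algorithm}[ht]
\caption{Direction step}\label{a:dir}
\KwInput{Copies of a non-empty set $J$, a substochastic matrix $P$ on $J$ and residuals $e$.}
Set $\sigma=1$ if $\sum_{j\in J}e_j\ge0$, and $\sigma=-1$ otherwise\;
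\While{$\sigma e_l<0$ for some $l\in J$}{
Choose such an $l$ and update $J\to J\setminus\{l\}$\;
For $j\in J$ set $\pi_j=P_{lj}/(1-P_{ll})$ if $P_{ll}<1$, and $\pi_j=0$ otherwise\;
Update $e_j\to e_j+e_l\pi_j$ and $P_{ij}\to P_{ij}+P_{il}\pi_j$ for $i,j\in J$\;}
\Return{$\sigma$ and $J^*=J$.}
\end{algorithm}

\begin{lemma}\label{l:dir}
Let $a$ satisfy (\ref{e:sys}) with non-decreasing functions $f_j$, and let $e$ be given by (\ref{e:res}). Then $J^*\ne\varnothing$, and $\sigma(a_j-t_j)\ge0$ for all $j\in J^*$.
\end{lemma}

For instance, the Holm test with $m=2$ has $e_1+e_2=\alpha-t_1-t_2$. If $t_1+t_2\le\alpha$, then at least one residual $e_j$ is non-negative, and the lemma gives $a_j\ge t_j$ for this $j$.

\subsection{The algorithm and its properties}
Every $j\in I_0$ conducts its own search for $a_j$. The search has a stride $\eta$ and starts at a grid point $o_j\le a_j$. It proposes a trial level $t_j$ and waits for one of the answers ``$a_j\ge t_j$'' and ``$a_j\le t_j$''. The trial level $\alpha$ always receives the second answer. There are three phases.
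\begin{itemize}
\item[(S1)] Try $o_j+\eta,o_j+2\eta,\dots$ until the first answer ``$a_j\le t_j$''.
\item[(S2)] Bisect the resulting interval of length $\eta$ until it is a cell.
\item[(S3)] If $f_j$ has a kink inside this cell, try the kink.
\end{itemize}
The search is then \emph{finished}. It has found an interval that contains $a_j$ and on which $f_j(\gamma)=\beta_j+\kappa_j\gamma$ with known $\beta_j$ and $\kappa_j\ge0$. Terminal hypotheses count as finished from the outset, with $\beta_j=\kappa_j=0$.

If $l\in J$ is finished, the $l$-th equation of (\ref{e:sys}) is linear. With $D=1+\kappa_l(1-P_{ll})\ge1$ it gives
\begin{equation}\label{e:back}
a_l=\frac{X-(1-P_{ll})\beta_l}{D},\qquad y_l=\frac{\beta_l+\kappa_lX}{D},\qquad\text{where }X=w_l+\sum_{i\in J\setminus\{l\}}y_iP_{il}.
\end{equation}
Inserting $y_l$ into the other equations amounts to the update
\begin{equation}\label{e:upd}
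J\to J\setminus\{l\},\qquad w_j\to w_j+\frac{(\beta_l+\kappa_lw_l)P_{lj}}{D},\qquad P_{ij}\to P_{ij}+\frac{\kappa_lP_{il}P_{lj}}{D}.
\end{equation}

\begin{algorithm}[ht]
\caption{Simultaneous bisection}\label{a:main}
\KwInput{Graph, level $\alpha$, information weight $q$, marginal bounds $b$, precision $n\in\mathbb N_0$.}
\For{$c=b^-$ and then $c=b^+$}{
If $c=b^-$, set $\eta=\alpha/m$ and $o_j=0$ for all $j$\;
If $c=b^+$, set $\eta=h$ and $o_j=\gamma_{i-2}$, where $[\gamma_i,\gamma_{i+1}]$ is a cell containing $a_j^-$\;
Set $J=I$ and $w_j=\alpha_j$, take $P$ as in Lemma~\ref{l:flow}, and start the searches\;
\While{$J\ne\varnothing$}{
\eIf{some $l\in J$ is finished}{Store the relation (\ref{e:back}) and perform the update (\ref{e:upd})\;}{
Run Algorithm~\ref{a:dir} for the residuals of the current trial levels\;
Give each $j\in J^*$ the answer $\sigma(a_j-t_j)\ge0$ and advance its search\;
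Keep $t_j$ and the stored value $f_j(t_j)$ for $j\in J\setminus J^*$\;}}
Obtain $a^-$, respectively $a^+$, from the stored relations in reverse order\;}
\Return{$\mu^{(n)}$ and $\rho^{(n)}$ from (\ref{e:out}).}
\end{algorithm}

Algorithm~\ref{a:main} combines these steps. The next theorem is our main result.

\begin{theorem}\label{t:main}
Assume {\rm(M)}. For every graph, every $q\in(0,1)$ and every $n\in\mathbb N_0$, Algorithm~\ref{a:main} returns the vectors (\ref{e:out}), and the following holds.
\begin{itemize}
\item[(a)] We have $\mu^{(n)}\le\mu^{(n+1)}\le L\le\rho^{(n+1)}\le\rho^{(n)}$. The SCI $\prod_j(\mu_j^{(n)},\infty)$ contains $C$.
\item[(b)] The levels $u_j=(a_j^--2h)\vee0$ and $v_j=(a_j^++2h)\wedge\alpha$ satisfy $u_j\le v_j$,
\[
b_j(u_j)\le\mu_j^{(n)}\le\rho_j^{(n)}\le b_j(v_j)\qquad\text{and}\qquad\sum_{j}(v_j-u_j)\le2^{-n}\alpha .
\]
For regular $b$, both sequences converge to $L$, and
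\[
\sum_j\big(p_j(\rho_j^{(n)})-p_j(\mu_j^{(n)})\big)\le2^{-n}\alpha .
\]
\item[(c)] For fixed $n$, the bounds $\mu^{(n)}$ are informative and non-decreasing in $b$. In particular, for $\lambda=s$ they are non-decreasing across the stages.
\item[(d)] The algorithm needs at most $m_0n+5m$ evaluations for $\mu^{(n)}$ and at most $5m$ further evaluations for $\rho^{(n)}$. It performs $O(m^4(n+1))$ other operations on real numbers (arithmetic, comparisons, exponentials and logarithms), with an absolute constant.
\end{itemize}
\end{theorem}

By (a), the reported SCI keeps the coverage probability $1-\alpha$. To put (d) into perspective, a single iteration of the primary algorithm takes $2mn$ function values if each of its equations is solved by $n$ bisection steps. With $\alpha=1/2$, and (M) assumed for this level, $\mu^{(n)}$ is an informative common median conservative estimator in the sense of \citet[Section~5]{kb}.

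\section{Optimality of the number of evaluations}\label{s:opt}
A \emph{black-box algorithm} knows the graph, $\alpha$, $q$ and $n$. It learns about the data and the spending functions only by asking for values $b_j(\gamma)$ or $p_j(t)$ at adaptively chosen arguments. Both kinds of question count as evaluations, and all other calculations are free. We exclude isolated and unreachable hypotheses, whose bounds are $b_j(\alpha_j)$ and $-\infty$, by assuming:
\begin{itemize}
\item[(G)] Every hypothesis lies on an arrow. It either has a positive initial level or can be reached along arrows from a hypothesis that has one.
\end{itemize}
A \emph{closed class} is a minimal non-empty set of hypotheses that no arrow leaves. Each terminal hypothesis forms such a class. Let $d$ be $m$ minus the number of closed classes.

\begin{theorem}\label{t:low}
Assume {\rm(G)}. Suppose that a deterministic black-box algorithm returns, for every regular $b$ and after at most $T$ evaluations, a vector $\mu\le L$ with
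\[
\sum_j\big(p_j(L_j)-p_j(\mu_j)\big)\le2^{-n}\alpha .
\]
\begin{itemize}
\item[(a)] Then $T\ge dn-c_0$, where $c_0$ depends only on the graph, $\alpha$ and $q$.
\item[(b)] If $\alpha_j=\alpha/(m-1)$ and $g_{jm}=1$ for $j<m$, and $H_m$ is terminal, then $T\ge(m-1)(n-4)-1$.
\end{itemize}
This remains true if the algorithm only has to work at the interim analysis of two-stage designs with hypothesis-specific spent levels that are continuous and strictly increasing in $\gamma$.
\end{theorem}

The difference $m_0-d$ is the number of closed classes with at least two members. Hence $d\ge m_0/2$ for every graph. For strongly connected graphs, such as that of the Holm test, $d=m-1$ and $m_0=m$. If every hypothesis is terminal or has a path to a terminal one, then $d=m_0$. For such graphs, under (G), Theorems~\ref{t:main} and~\ref{t:low} show that the smallest possible worst-case number of evaluations is
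\[
m_0\,n+O(1)\qquad(n\to\infty).
\]
This covers all acyclic graphs that satisfy (G).

\section{Other monotone weighted Bonferroni tests}\label{s:gen}
The set (\ref{e:C}) can be defined for local levels that do not come from a graph, as in \citet{bk}. The evaluation count extends to this situation, although we then have no bound on the other operations.

\begin{proposition}\label{p:gen}
Let $\mu\mapsto\alpha^\mu$ be any known family with {\rm(W1)} and {\rm(W2)}. Assume {\rm(M)} and take $\varphi_j=\exp$. Then $\mu^{(n)}=\Lambda(b^-)$ and $\rho^{(n)}=\Lambda(b^+)$ satisfy parts (a) and (b) of Theorem~\ref{t:main}. They are determined by at most $m(n+9)$ adaptively chosen evaluations.
\end{proposition}

\section{Summary and Discussion}\label{s:disc}
We have replaced the limit statement of \citet{kb} by a finite one. The precision $n$ can be fixed in the study protocol. The accuracy and a bound on the effort are then known before any data are seen, and the reported bounds are informative at every stage. In the leading term, the coupling of the hypotheses through the graph causes no evaluations beyond one bisection per non-terminal hypothesis.

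The results have some limits. The uniform guarantee refers to the scale of the levels. On the parameter scale, the error is at most $\rho_j^{(n)}-\mu_j^{(n)}$, which is observed but depends on the slope of $b_j$. The operation count assumes exact real arithmetic, and we have not studied rounding errors. Theorem~\ref{t:low} is a worst-case statement over spending functions, so it does not exclude faster methods for a particular smooth one. Finally, for graphs with a closed class of two or more hypotheses, we have located the optimal coefficient of $n$ only between $d$ and $m_0$.

\appendix
\section{Properties of the local levels}
\begin{proof}[Proof of Lemma~\ref{l:flow}]
Read the dual graph as a Markov chain with initial masses $\alpha_j$ in which the shifted nodes are absorbing. Absorption is certain because all $Q_j(\mu_j)>0$. Removing an unshifted node $j$ by the rule of \citet{bretz} moves its mass one step on. It also replaces $g_{li}$, $l\ne i$, by $(g_{li}+g_{lj}g_{ji})/(1-g_{lj}g_{jl})$, where $g$ denotes the current weights. The denominator is positive since absorption is certain. The new chain is the old one with the visits to $j$ and the resulting repetitions of a state omitted, so the absorbed masses do not change. Thus $\alpha_j^\mu$ is the mass absorbed in $H_j^{\mu_j}$:
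\begin{equation}\label{e:series}
\alpha_j^\mu=Q_j(\mu_j)\sum_{\ell\ge0}\sum_{i}\alpha_i(S^\ell)_{ij},\qquad S_{ij}=(1-q^{\mu_i\vee0})g_{ij}=(1-Q_i(\mu_i))P_{ij}.
\end{equation}
In the variables $x_j=a_j/Q_j(\mu_j)$, the system (\ref{e:flow}) reads $x_j=\alpha_j+\sum_ix_iS_{ij}$. The row sums of $S$ are smaller than one, so (\ref{e:series}) is its unique solution and is continuous in $\mu$. Summing (\ref{e:flow}) over $j$ gives $\sum_ja_j=\alpha$. The remaining claims are visible in (\ref{e:series}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:comp}]
(i) Suppose that $E=\{j:\mu_j>\rho_j\}$ is not empty, and let $\xi=\mu\vee\rho$. For $j\in E$ we have $c_j(\alpha_j^\mu)>c_j(\alpha_j^\rho)$. Together with (W2), this gives $\alpha_j^\xi\ge\alpha_j^\mu>\alpha_j^\rho$. For $j\notin E$, (W2) gives $\alpha_j^\xi\ge\alpha_j^\rho$. Summation contradicts (W1).

(ii) The map $a\mapsto\alpha^{(c_1(a_1),\dots,c_m(a_m))}$ sends the simplex $\{a\ge0:\sum_ja_j=\alpha\}$ continuously into itself. By Brouwer's theorem it fixes some $a$. Then $(c_j(a_j))_j$ is a fixed point of $c$.

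(iii) The first claim is (i), applied to $c'$. If $c_j(a_j)\ge c_j'(a_j')$, the two fixed points have the same $j$-th component, and (W2) yields $a_j\le a_j'$.

(iv) Let $c\le b$, $\mu=\Lambda(c)$ and $\xi\in C$. Then $\xi_j>c_j(\alpha_j^\xi)$ for all $j$, so $\xi\ge\mu$ by (i). If $\xi_j=\mu_j$, then (W2) gives the contradiction $\xi_j>c_j(\alpha_j^\xi)\ge c_j(\alpha_j^\mu)=\mu_j$.

Now let $c\ge b$ be continuous. For $\delta>0$ put $c_j^\delta=\max\{c_j,-1/\delta\}+\delta$. This is finite, continuous and strictly larger than $b_j$, so $\Lambda(c^\delta)\in C$. By (iii), $\Lambda(c^\delta)$ decreases to a limit in $\Rm^m$ as $\delta\downarrow0$. By continuity, the limit is a fixed point of $c$. Hence $L\le\Lambda(c)$.
\end{proof}

\section{Proof of the main result}
\subsection{The direction step}
\begin{proof}[Proof of Lemma~\ref{l:dir}]
Put $\Delta_j=a_j-t_j$ and $\Gamma_j=y_j-f_j(t_j)$. We use only that
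\[
\Delta_j\Gamma_j\ge0\qquad\text{and}\qquad\Delta_j+\Gamma_j=e_j+\sum_{i\in J}\Gamma_iP_{ij}.
\]
Changing the signs of $\Delta$, $\Gamma$ and $e$ if necessary, we may assume $\sigma=1$. Let $A_j=(-\Delta_j)\vee0$ and $Y_j=(-\Gamma_j)\vee0$. Since $\Delta_j\Gamma_j\ge0$, we have $A_j+Y_j=(-\Delta_j-\Gamma_j)\vee0$. Therefore
\begin{equation}\label{e:inv}
A_j+Y_j\le\Big(\sum_{i\in J}Y_iP_{ij}-e_j\Big)\vee0,\qquad j\in J.
\end{equation}
We show that each pass through the loop preserves three facts: (\ref{e:inv}) holds, $P$ is substochastic, and $\sum_{j\in J}e_j\ge0$.

Let $l$ with $e_l<0$ be removed. For $j=l$, the bracket in (\ref{e:inv}) is positive, and so
\[
(1-P_{ll})Y_l\le\sum_{i\ne l}Y_iP_{il}-e_l .
\]
For $j\ne l$ we have $P_{lj}=(1-P_{ll})\pi_j$, also when $P_{ll}=1$. It follows that
\[
Y_lP_{lj}\le\pi_j\Big(\sum_{i\ne l}Y_iP_{il}-e_l\Big).
\]
Inserting this into (\ref{e:inv}) gives (\ref{e:inv}) for the updated $J$, $P$ and $e$. Moreover, $\sum_{j\ne l}\pi_j\le1$. Hence the row sums of $P$ do not increase and, as $e_l<0$, the sum of the residuals does not decrease.

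Because this sum stays non-negative, a last remaining index is never removed. Thus $J^*\ne\varnothing$. At termination, $e_j\ge0$ on $J^*$. Summing (\ref{e:inv}) gives $\sum_{j\in J^*}(A_j+Y_j)\le\sum_{i\in J^*}Y_i$, so $A_j=0$ on $J^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
\emph{Correctness.} We first check the starting points of the second run. For $a_j^-\in[\gamma_i,\gamma_{i+1}]$ we claim
\begin{equation}\label{e:start}
a_j^+\ge o_j=\gamma_{i-2}\ge a_j^--3h .
\end{equation}
The last inequality is clear. If $a_j^+<\gamma_{i-2}$, then $i\ge3$ and
\[
b_j^-(a_j^-)\ge b_j(\gamma_{i-1})=b_j^+(\gamma_{i-2})\ge b_j^+(a_j^+).
\]
Lemma~\ref{l:comp}(iii) then gives $a_j^-\le a_j^+$, a contradiction.

In each run, we now argue by induction that the true vector $a=a^\pm$ satisfies the current system (\ref{e:sys}), that $P$ is substochastic, and that all answers are true. The answers are true by Lemma~\ref{l:dir}. A finished index $l$ therefore has $y_l=\beta_l+\kappa_la_l$, so (\ref{e:back}) holds and (\ref{e:upd}) preserves (\ref{e:sys}). The matrix remains substochastic since $\kappa_l\sum_{j\ne l}P_{lj}\le D$. Each pass removes an index or, as $J^*\ne\varnothing$, advances a finite search. The run thus terminates, and back substitution returns $a$.

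\medskip\noindent\emph{Part (a).} Let $\tilde b_j=\max\{b_j^-,\psi\circ b_j\}$. The function $\psi$ is strictly increasing and negative, and $\psi(t)\le t$. Hence $\tilde b$ is a profile with $\tilde b\le b$, and $\mu^{(n)}\vee0=\Lambda(b^-)\vee0$. By Lemma~\ref{l:flow}, the local levels at $\mu^{(n)}$ are $a^-$. Therefore
\begin{equation}\label{e:fix}
\mu^{(n)}=\Lambda(\tilde b),\qquad\rho^{(n)}=\Lambda(b^+).
\end{equation}
Lemma~\ref{l:comp}(iv) now shows that $\mu^{(n)}\le L\le\rho^{(n)}$ and that the SCI contains $C$.

Passing from $n$ to $n+1$ halves $h$. At a point $\gamma>0$ of the finer grid, the new lower profile equals $b_j(\gamma-h/2)$. This is at least the old value $b_j^-(\gamma)$, by definition if $\gamma=\gamma_i$ and by (\ref{e:sand}) if $\gamma=\gamma_i+h/2$. In the same way, the new upper value $b_j((\gamma+h/2)\wedge\alpha)$ is at most the old value $b_j^+(\gamma)$. For all four profiles, $\gamma\varphi_j(c_j(\gamma))$ vanishes at zero and is affine on the finer cells. The inequalities therefore extend to $(0,\alpha]$, and by continuity to zero. Monotonicity in $n$ follows from (\ref{e:fix}) and Lemma~\ref{l:comp}(iii).

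\medskip\noindent\emph{Part (b).} From (\ref{e:start}) we get $u_j\le v_j$. From (\ref{e:sand}) we get $b_j(u_j)\le b_j^-(a_j^-)\le\mu_j^{(n)}$ and $\rho_j^{(n)}\le b_j(v_j)$. Both $a^-$ and $a^+$ sum to $\alpha$, so
\[
\sum_j(v_j-u_j)\le4mh=2^{-n}\alpha .
\]
For regular $b$, applying $p_j$ gives $u_j\le p_j(\mu_j^{(n)})\le p_j(L_j)\le p_j(\rho_j^{(n)})\le v_j$. This proves the second inequality of (b). It also shows that $u_j$ and $v_j$ tend to $p_j(L_j)$, and convergence follows from the continuity of $b_j$.

\medskip\noindent\emph{Part (c).} Write $\mu=\mu^{(n)}$. By (M) and (\ref{e:out}), $\mu_j>-\infty$ if and only if $a_j^->0$. If $g_{ij}>0$ and $\mu_i>0$, then $a_i^->0$ and $Q_i(\mu_i)<1$, so $y_iP_{ij}>0$ in (\ref{e:flow}). In this case, and also if $\alpha_j>0$, equation (\ref{e:flow}) gives $a_j^-/Q_j(\mu_j)>0$. This proves Definition~\ref{d:inf}(i).

Let $b'\ge b$, and mark all quantities belonging to $b'$ by a prime. Then $\tilde b'\ge\tilde b$, so $\mu'\ge\mu$ by Lemma~\ref{l:comp}(iii). This also gives the monotonicity across the stages, because $b^s_{j,k_j^*}$ is non-decreasing in $k$.

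Suppose in addition that $b_j'>b_j$ on $(0,\alpha]$. Both lower interpolants equal $-\infty$ on $[0,h]$. By (\ref{e:int}), that of $b_j'$ is strictly larger on $(h,\alpha]$. Since $\psi$ is strictly increasing, $\tilde b_j'>\tilde b_j$ on $(0,\alpha]$. If we had $\mu_j'=\mu_j>-\infty$, then (W2) would give $\alpha_j^{\mu'}\ge\alpha_j^\mu>0$, and hence
\[
\mu_j'=\tilde b_j'(\alpha_j^{\mu'})\ge\tilde b_j'(\alpha_j^\mu)>\tilde b_j(\alpha_j^\mu)=\mu_j .
\]
This contradiction proves Definition~\ref{d:inf}(ii).

\medskip\noindent\emph{Part (d).} A trial level in (S1) or (S2) is a grid point and costs at most one evaluation, however long it waits for its answer. Phase (S1) has at most $1+(a_j-o_j)/\eta$ trials, because all but the last are at most $a_j$. The endpoints of the final cell are trial levels or $o_j$. The values there determine $c_j$ and $f_j$ on the cell, and no value is needed at zero. So (S3) and the calculation of $c_j(a_j)$ are free, apart from one evaluation if $o_j>0$. For a terminal hypothesis, $c_j(a_j)$ costs at most two evaluations.

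In the first run, the phases (S1) have at most $m_0+m$ trials in total, since $\sum_ja_j^-=m\eta$. Each phase (S2) has $n+2$ trials. Including the $m$ values $b_j(a_j^-)$, the number of evaluations is at most
\[
(m_0+m)+m_0(n+2)+2(m-m_0)+m\le m_0n+5m .
\]
In the second run, (S2) is empty. By (\ref{e:start}), the number of evaluations is at most
\[
2m+\sum_{j\in I}(a_j^+-o_j)/h\le2m+\sum_{j\in I}(a_j^+-a_j^-+3h)/h=5m .
\]
There are $O(m(n+1))$ trials altogether. Each call of Algorithm~\ref{a:dir} answers at least one of them and takes $O(m^3)$ operations. The updates (\ref{e:upd}) and the back substitution take $O(m^3)$ operations per run.\qed

\section{Further proofs}
\subsection{Proof of Theorem~\ref{t:low}}
Put $\varepsilon=2^{-n}\alpha$. We construct many candidates for $L$ and answer the evaluations so that about half of them survive each time.

\medskip\noindent\emph{Step 1: candidates.} We look for a large finite set $F\subset\R^m$ with $0<\alpha_j^\xi<\alpha$ for all $\xi\in F$ and all $j$, such that any two different $\xi,\xi'\in F$ satisfy
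\begin{equation}\label{e:sep}
\|\alpha^\xi-\alpha^{\xi'}\|_1>2\varepsilon,\qquad\alpha_j^\xi\ne\alpha_j^{\xi'},\qquad\xi_j\ne\xi_j'\qquad(j\in I).
\end{equation}
At $\mu=(1,\dots,1)$, all local levels are positive by (G) and (\ref{e:series}). They are smaller than $\alpha$ because (G) forces $m\ge2$. Take the corresponding $y$ in (\ref{e:flow}), vary its components $y_j$, $j\in I_0$, in a small open neighbourhood, and define $a$ by the first equation of (\ref{e:flow}). For $j\in I_0$, the ratio $a_j/(a_j+y_j)$ stays close to $Q_j(1)$, so it equals $Q_j(\xi_j)$ for some $\xi_j>0$. With $\xi_j=1$ for $j\notin I_0$, Lemma~\ref{l:flow} gives $a=\alpha^\xi$.

The kernel of $\mathrm{Id}-P$ has dimension equal to the number of closed classes, as for every finite stochastic matrix. So this matrix has rank $d$, and its rows outside $I_0$ vanish. The vectors $a$ therefore fill a relatively open subset $U$ of a $d$-dimensional affine space, and $U$ does not depend on $n$. No coordinate is constant on this space. Indeed, every hypothesis lies on an arrow, so no column of $\mathrm{Id}-P$ vanishes.

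A slightly perturbed grid in $U$ now gives at least $c_12^{dn}$ points with the first two properties in (\ref{e:sep}), where $c_1>0$ does not depend on $n$. By (W1), a small perturbation of the corresponding $\xi$ preserves these properties and achieves the third.

For the graph in (b), we have $d=m-1$, and the vectors $(\alpha_j^\xi)_{j\le d}=(q^{\xi_j}\alpha/d)_{j\le d}$ with $\xi>0$ fill the cube $(0,\alpha/d)^d$. Take a maximal subset of the cube with $\ell_1$-distances greater than $2\varepsilon$. The closed balls of radius $2\varepsilon$ around its points cover the cube, and each has volume $(4\varepsilon)^d/d!$. After the same perturbations we obtain
\[
|F|\ge2^{(n-2)d}\,d!/d^d\ge2^{(n-4)d}.
\]
Both (a) and (b) follow once we show that $|F|<2^{T+1}$. Suppose the contrary.

\medskip\noindent\emph{Step 2: answers.} For each $j$ we maintain an open rectangle $R_j$ in the $(\gamma,t)$-plane. It contains the points $(\alpha_j^\xi,\xi_j)$ of all surviving $\xi\in F$. The graph of $b_j$ is fixed up to the lower left corner of $R_j$ and from the upper right corner onwards, and is undecided in between. Initially, the closure of $R_j$ is a compact subset of $(0,\alpha)\times\R$. To its left, $b_j$ is $\log\gamma$ plus a constant, and to its right, $b_j$ has slope one up to $\gamma=1$.

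A request for $b_j(\gamma)$ or $p_j(t)$ corresponds to a vertical or horizontal line. If the line misses $R_j$, the answer is already fixed. Otherwise, by (\ref{e:sep}), at most one surviving point lies on the line. We keep the candidates on a side with the most points and discard the others. We then choose a rectangle around the kept points whose closure lies in $R_j$ and misses the line. We join the two lower left corners by a segment, and likewise the two upper right corners. This extends $b_j$ continuously and strictly increasingly, and it fixes the answer. The new rectangle replaces $R_j$.

If $M$ candidates survive before an evaluation, at least $(M-1)/2$ survive after it. The answers are always consistent with a regular input, so the algorithm stops after at most $T$ evaluations with some output $\mu$. At least $(|F|+1)2^{-T}-1>1$ candidates are left. Let $\xi$ and $\xi'$ be two of them.

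\medskip\noindent\emph{Step 3: contradiction.} For every $\zeta$ close to $\xi$, we have $(\alpha_j^\zeta,\zeta_j)\in R_j$ for all $j$. Completing each $b_j$ by the polygon through this point gives a regular input with $L=\Lambda(b)=\zeta$, by Lemma~\ref{l:comp}. The algorithm returns $\mu$ on all these inputs. Hence $\mu_j<\xi_j$ for all $j$.

We can therefore choose $(\gamma_j',t_j')\in R_j$ with $\gamma_j'<\min\{\alpha_j^\xi,\alpha_j^{\xi'}\}$ and $\mu_j<t_j'<\xi_j$. Complete $b_j$ by the polygon through this point and $(\alpha_j^\xi,\xi_j)$. Then $L=\xi$ and $p_j(\mu_j)\le\gamma_j'$. Since $\alpha^\xi$ and $\alpha^{\xi'}$ have the same sum,
\[
\sum_j\big(p_j(L_j)-p_j(\mu_j)\big)\ge\sum_j\big((\alpha_j^\xi-\alpha_j^{\xi'})\vee0\big)=\tfrac12\|\alpha^\xi-\alpha^{\xi'}\|_1>\varepsilon .
\]
This contradicts the guarantee of the algorithm.

\medskip\noindent\emph{Step 4: two-stage designs.} Every $b_j$ used above is logarithmic near zero and has finitely many linear pieces elsewhere. Take $\mathrm{SE}_{j,1}=1$ and spend the level
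\[
\alpha^*_{j,1}(\gamma)=\Phi\big(b_j(\gamma)-\hat\theta\big)
\]
at the first stage. If $\hat\theta_{j,1}=\hat\theta$ is observed, then $b^r_{j,1}=b^s_{j,1}=b_j$. The piecewise derivative of $\alpha^*_{j,1}$ is positive and tends to zero uniformly as $\hat\theta\to\infty$. This is clear on the linear pieces. On the logarithmic piece, with $z=b_j(\gamma)$, the derivative is a constant multiple of
\[
\Phi'(z-\hat\theta)\,e^{-z}=\Phi'(z-\hat\theta+1)\,e^{1/2-\hat\theta}.
\]
For large $\hat\theta$, both spent levels $\alpha^*_{j,1}(\gamma)$ and $\gamma-\alpha^*_{j,1}(\gamma)$ are thus continuous and strictly increasing, and they vanish at zero.\qed

\subsection{Proof of Proposition~\ref{p:gen}}
With $b^-$ in place of $\tilde b$, the identities (\ref{e:fix}) hold by definition. The rest of the proofs of (\ref{e:start}) and of parts (a) and (b) uses only (W1), (W2) and Lemma~\ref{l:comp}.

For the evaluation count, we perform the two runs of Algorithm~\ref{a:main} with the phases (S1) and (S2) for all $j\in I$. We evaluate $c_j$ at each positive starting point and at each trial level as soon as it is proposed. As before, this takes at most $2m+m(n+2)$ evaluations in the first run and $5m$ in the second. Only the direction step has to be replaced.

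Let $\mathcal B$ be the set of inputs satisfying (M) that agree with all evaluations so far. It is closed under finite pointwise minima and maxima. Assume inductively that all previous answers are true for every input in $\mathcal B$. We claim that, as long as unfinished searches remain, one of them has an answer to its current trial that is true throughout $\mathcal B$.

If not, each unfinished $j$ has an input in $\mathcal B$ with $a_j<t_j$ and another with $a_j>t_j$. Take the pointwise minimum and maximum of all these inputs. Let $c^1\le c^2$ be their interpolants for the current run, and let $a^1,a^2$ be the local levels at the two fixed points.

Fix an unfinished $j$, and let $c$ and $a$ belong to the chosen input with $a_j<t_j$. Then $c^1\le c$. If $a_j^1\ge t_j$, then
\[
c_j^1(a_j^1)\ge c_j^1(t_j)=c_j(t_j)\ge c_j(a_j),
\]
and Lemma~\ref{l:comp}(iii) gives $a_j^1\le a_j<t_j$, a contradiction. Hence $a_j^1<t_j$. By the symmetric argument, $a_j^2>t_j$.

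For a finished $j$, both $a_j^1$ and $a_j^2$ lie in its final cell, on which $c_j^1=c_j^2$. So $a_j^1>a_j^2$ would give $c_j^1(a_j^1)\ge c_j^2(a_j^2)$, contrary to Lemma~\ref{l:comp}(iii). Altogether $\sum_ja_j^1<\sum_ja_j^2$, which contradicts (W1) and proves the claim.

At the end of a run, the interpolants of all inputs in $\mathcal B$ agree on the final cells, and these cells contain their local levels. The fixed point for one of these inputs is therefore a fixed point for all of them. By Lemma~\ref{l:comp}(i), it is determined by the evaluations made.\qed

\end{document}
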